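# A SHORT PROOF OF THE TUFA–ZEGEYE CONVERGENCE THEOREM FOR LIPSCHITZ PSEUDOCONTRACTIVE INWARD MAPPINGS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Tufa and Zegeye studied a projection-free iteration for a Lipschitz pseudocontractive inward mapping that is defined on a closed convex subset of a real Banach space and has a fixed point. Under four conditions on the parameters, they showed that the residuals tend to zero. They also obtained strong convergence when the space is reflexive, its norm is uniformly Gâteaux differentiable, and the bounded closed convex subsets of the domain have the fixed point property for nonexpansive mappings. We give a short proof of both statements under the same hypotheses. It includes the existence and convergence of the regularization path, which the original proof quotes. No separate boundedness argument for the iterates is needed, and the path is shown to converge without subsequences or Banach limits.

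**KEYWORDS:** Pseudocontractive mappings, inward condition, iterative regularization, asymptotic center.

**AMS Subject Classification:** 47H06, 47H09, 47H10, 47J25.

## 1. INTRODUCTION

Throughout, $E$ is a real Banach space, $C\subset E$ is nonempty, closed and convex, and
$$Jx=\{j\in E^*:\langle x,j\rangle=\|x\|^2=\|j\|^2\}$$
is the normalized duality mapping. For $T:C\to E$ we write $F(T)$ for the set of fixed points and put $A:=I-T$. The mapping $T$ is

- *$L$-Lipschitz* if $\|Tx-Ty\|\le L\|x-y\|$ for all $x,y\in C$, and *nonexpansive* if this holds with $L=1$;
- *pseudocontractive* if for all $x,y\in C$ some $j\in J(x-y)$ satisfies $\langle Ax-Ay,j\rangle\ge0$;
- *inward* if for every $x\in C$ there are $c\ge1$ and $v\in C$ with $Tx=x+c(v-x)$.

Bruck [2] approximated zeros of monotone operators in Hilbert space by an explicit iteration, which he compared with the solutions of regularized equations. Chidume and Zegeye [5] carried this out for Lipschitz pseudocontractive self-mappings in Banach spaces. When $T$ is not a self-mapping, an explicit step may leave $C$. For nonexpansive inward mappings in Hilbert space, Colao and Marino [6] prevented this by adapting the step length to the current point.

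Tufa and Zegeye [16] combined the two methods. Given $u,x_1\in C$ and $\{\mu_n\}\subset(0,1)$, put
$$f_n(x):=\inf\{\beta\ge0:\ \beta(\mu_nu+(1-\mu_n)x)+(1-\beta)Tx\in C\}.$$
Their algorithm is
$$\begin{cases}\alpha_1=\max\{\tfrac12,f_1(x_1)\},\\ x_{n+1}=\alpha_n(\mu_nu+(1-\mu_n)x_n)+(1-\alpha_n)Tx_n,\\ \alpha_{n+1}\in[\max\{\alpha_n,f_{n+1}(x_{n+1})\},1).\end{cases}\tag{1.1}$$
In terms of $\lambda_n:=1-\alpha_n$, $a_n:=\alpha_n\mu_n$ and $\theta_n:=a_n/\lambda_n$, their conditions on the parameters are
$$\text{(i) }\theta_n\to0;\qquad\text{(ii) }\sum a_n=\infty;\qquad\text{(iii) }\lambda_n^2=o(a_n);\qquad\text{(iv) }\frac{\theta_{n-1}}{\theta_n}-1=o(a_n).$$

**Theorem TZ** ([16, Theorems 3.1 and 3.2]). *Let $T:C\to E$ be Lipschitz, pseudocontractive and inward, with $F(T)\ne\emptyset$.*

(a) *Algorithm (1.1) is well defined, and $\|x_n-Tx_n\|\to0$ under (i)–(iv).*

(b) *Assume (i)–(iv). Let $E$ be reflexive with a uniformly Gâteaux differentiable norm, and let every nonempty bounded closed convex subset of $C$ have the fixed point property for nonexpansive self-mappings. Then $\{x_n\}$ converges strongly to the unique $x^*\in F(T)$ satisfying*
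$$\langle x^*-u,J(x^*-w)\rangle\le0\qquad\text{for all }w\in F(T).\tag{1.2}$$

The proof in [16] first bounds $\{x_n\}$ by induction and contradiction. A second series of duality estimates and a nonlinear recursion lemma then compare $x_n$ with the solution $y_n$ of $Ay+\theta_n(y-u)=0$. The existence of this path is quoted from Morales and Jung [13], and its convergence from Morales [12].

Convergence of such paths in uniformly smooth spaces goes back to Reich [15]. The shortest arguments we know minimize a functional defined by a Banach limit or, following Morales [11], by an upper limit. They then extract a convergent subsequence and show that all cluster points agree. Kohlenbach and Sipoş [9, Sections 1 and 3] give an account of these proofs.

This leaves a question: *is there a short proof of Theorem TZ that also proves what it needs about the path?*

We give one, based on two observations. First, for large $n$ the $n$-th step of (1.1) shrinks the distance to $y_n$ by a factor $1-a_n/4$ with no additive error, so the iterates need not be bounded in advance. Second, unless the whole path converges to a given fixed point $q$, moving $q$ slightly towards $u$ strictly decreases $\limsup_n\|y_n-q\|$. A fixed point that minimizes this quantity over $C$ is therefore the limit. The sources of the individual techniques are recorded in Remark 3.6.

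## 2. PRELIMINARIES

If $T$ is pseudocontractive, then
$$a\|x-y\|\le\|a(x-y)+b(Ax-Ay)\|\qquad(x,y\in C,\ a,b\ge0).\tag{2.1}$$
To see this, apply the functional $j$ from the definition to the vector on the right. This is the easy half of Kato's lemma [8].

The norm of $E$ is *uniformly Gâteaux differentiable* if, for each $h\in E$, the quotient $(\|v+sh\|-\|v\|)/s$ converges as $s\to0$, uniformly over unit vectors $v$. In that case $J$ is single-valued, and the derivative of the norm at $v\neq0$ is $Jv/\|v\|$.

We use Banach's contraction principle, and the fact that a continuous convex coercive function attains its minimum on a nonempty closed convex subset of a reflexive space. We also use three standard lemmas.

**Lemma 2.1** (Ekeland [7]). *Let $X$ be a nonempty closed subset of $E$, let $g:X\to[0,\infty)$ be continuous, and let $\varepsilon>0$. Then some $x\in X$ satisfies $g(z)\ge g(x)-\varepsilon\|z-x\|$ for all $z\in X$.*

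**Lemma 2.2** (cf. [18]). *If $d_n\ge0$, $b_n\in(0,1)$, $\sum b_n=\infty$ and $d_{n+1}\le(1-b_n)d_n+o(b_n)$, then $d_n\to0$.*

*Proof.* Given $\varepsilon>0$, we have $d_{n+1}-\varepsilon\le(1-b_n)(d_n-\varepsilon)$ for large $n$. Since $\prod(1-b_n)=0$, it follows that $\limsup d_n\le\varepsilon$. □

**Lemma 2.3.** *Let the norm of $E$ be uniformly Gâteaux differentiable, and fix $h\in E$. Then, uniformly for $v$ in bounded sets,*
$$\|v+sh\|^2=\|v\|^2+2s\langle h,Jv\rangle+o(s)\qquad(s\to0).$$
*In particular, $v\mapsto\langle h,Jv\rangle$ is continuous.*

*Proof.* Let $\delta>0$. By homogeneity, $\|v+sh\|=\|v\|+s\langle h,Jv\rangle/\|v\|+o(s)$ uniformly for $\|v\|\ge\delta$, and we square this. For $\|v\|<\delta$, the remainder in the asserted formula has modulus at most $4\delta|s|\|h\|+s^2\|h\|^2$. As $\delta$ is arbitrary, the formula follows. It exhibits $\langle h,Jv\rangle$ as a locally uniform limit of continuous functions of $v$. □

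## 3. MAIN RESULTS

In this section $T:C\to E$ is $L$-Lipschitz, pseudocontractive and inward. Put $K:=L+2$ and $r:=1/(2K)$.

Let $x,w\in C$, and write $Tx=x+c(v-x)$ with $c\ge1$ and $v\in C$. If $a,b\ge0$ and $a+bc\le1$, then
$$x+a(w-x)-bAx=(1-a-bc)x+aw+bcv\in C.\tag{3.1}$$
This is our only use of inwardness.

**Lemma 3.1.** *Algorithm (1.1) is well defined.*

*Proof.* For $x\in C$, the numbers $\beta\ge0$ for which
$$\beta(\mu_nu+(1-\mu_n)x)+(1-\beta)Tx=x+\beta\mu_n(u-x)-(1-\beta)Ax$$
lies in $C$ form a closed interval. Since $\mu_n<1$, (3.1) shows that this interval contains all $\beta\le1$ sufficiently close to $1$. So $f_n(x)<1$, and the interval contains $[f_n(x),1]$. By induction, $\alpha_n$ can be chosen as prescribed and $x_{n+1}\in C$. □

**Lemma 3.2.** *There is a nonexpansive mapping $R:C\to C$ with $F(R)=F(T)$ and*
$$\|x-Rw\|\le\|x+rAx-w\|\qquad(x,w\in C).\tag{3.2}$$
*Moreover, for each $\theta\in(0,1]$ the equation $Ay+\theta(y-u)=0$ has a solution $y\in C$.*

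*Proof.* Fix $w\in C$. Apply Lemma 2.1 to $g(z):=\|z+rAz-w\|$ on $C$, with $\varepsilon=1/4$. Let $x$ be the resulting point and put $e:=x+rAx-w$. By (3.1), $z:=x-te\in C$ for small $t\in(0,1)$. Since $rA$ is $\frac12$-Lipschitz,
$$(1-t/4)\|e\|\le g(z)=\|(1-t)e+r(Az-Ax)\|\le(1-t/2)\|e\|.$$
Hence $e=0$. Define $Rw:=x$, so that $Rw+rARw=w$.

Now (2.1) gives (3.2), and taking $x=Rw'$ in (3.2) shows that $R$ is nonexpansive. If $Rw=w$, then $Aw=0$. The converse follows from (3.2) with $x=w$.

Finally, $y\mapsto R((1-r\theta)y+r\theta u)$ is a strict contraction of $C$. Its fixed point satisfies $y+rAy=y-r\theta(y-u)$, as required. □

### 3.1. Convergence theorems for pseudocontractive mappings

**Theorem 3.3.** *Let $T:C\to E$ be Lipschitz, pseudocontractive and inward, with $F(T)\neq\emptyset$. If $\{x_n\}$ is generated by (1.1) and (i)–(iv) hold, then $\|x_n-Tx_n\|\to0$.*

*Proof.* Put $B_nx:=Ax+\theta_n(x-u)$, so that
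$$x_{n+1}=x_n-\lambda_nB_nx_n.$$
By (i) and (iii), after discarding finitely many indices we have $\theta_n\le1$ and $K^2\lambda_n^2\le a_n/2$. Then $B_n$ is $K$-Lipschitz, and by Lemma 3.2 it has a zero $y_n\in C$.

By (2.1), $\theta_n\|x-y_n\|\le\|B_nx\|$ for every $x\in C$. Taking $x=p\in F(T)$ gives $\|p-y_n\|\le\|p-u\|$. Hence, with $M:=2\|p-u\|$,
$$\|y_n-u\|\le M,\qquad\|Ay_n\|\le M\theta_n\to0.\tag{3.3}$$
Taking $x=y_{n-1}$, for which $B_nx=(\theta_n-\theta_{n-1})(y_{n-1}-u)$, and using (iv), we get
$$\|y_{n-1}-y_n\|\le M\,|1-\theta_{n-1}/\theta_n|=o(a_n).\tag{3.4}$$

Next apply (2.1) to $x_{n+1}$ and $y_n$, with $a=1+a_n$ and $b=\lambda_n$:
$$\begin{aligned}(1+a_n)\|x_{n+1}-y_n\|&\le\|x_{n+1}-y_n+\lambda_nB_nx_{n+1}\|\\&=\|x_n-y_n+\lambda_n(B_nx_{n+1}-B_nx_n)\|\\&\le\|x_n-y_n\|+K\lambda_n^2\|B_nx_n\|\\&\le(1+K^2\lambda_n^2)\|x_n-y_n\|.\end{aligned}\tag{3.5}$$
Since $0<a_n<1$, we have $(1+a_n/2)/(1+a_n)\le1-a_n/4$. So (3.4) and (3.5) give
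$$\|x_{n+1}-y_n\|\le(1-a_n/4)\|x_n-y_{n-1}\|+o(a_n).$$
By (ii) and Lemma 2.2,
$$\|x_{n+1}-y_n\|\to0.\tag{3.6}$$
As $A$ is Lipschitz and $Ay_n\to0$, we conclude that $Ax_n\to0$. □

**Theorem 3.4.** *In addition to the hypotheses of Theorem 3.3, let $E$ be reflexive with a uniformly Gâteaux differentiable norm, and let every nonempty bounded closed convex subset of $C$ have the fixed point property for nonexpansive self-mappings. Then $\{x_n\}$ converges strongly to the unique $x^*\in F(T)$ satisfying (1.2).*

*Proof.* Let $\{y_n\}$ be the bounded sequence from the preceding proof. The function
$$\varphi(z):=\limsup_{n\to\infty}\|y_n-z\|^2\qquad(z\in C)$$
is continuous, convex and coercive. By (3.2), $\|y_n-Rz\|\le\|y_n-z\|+r\|Ay_n\|$, so (3.3) gives $\varphi(Rz)\le\varphi(z)$. The minimizers of $\varphi$ therefore form a nonempty bounded closed convex set that $R$ maps into itself. By hypothesis, this set contains a point $x^*\in F(R)=F(T)$.

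For any $q\in F(T)$ we have $\theta_n\langle u-y_n,J(y_n-q)\rangle=\langle Ay_n-Aq,J(y_n-q)\rangle\ge0$. Equivalently,
$$\|y_n-q\|^2\le\langle u-q,J(y_n-q)\rangle.\tag{3.7}$$
Lemma 2.3 and (3.7) give, as $s\downarrow0$ and uniformly in $n$,
$$\|y_n-q-s(u-q)\|^2\le(1-2s)\|y_n-q\|^2+o(s).$$
For $0<s<1/2$ the point $q+s(u-q)$ lies in $C$, and taking upper limits yields
$$\varphi(q+s(u-q))\le(1-2s)\varphi(q)+o(s).\tag{3.8}$$
When $q=x^*$, the left side is at least $\varphi(x^*)$. Thus $2s\,\varphi(x^*)\le o(s)$, which forces $\varphi(x^*)=0$. This says that $y_n\to x^*$, and then $x_n\to x^*$ by (3.6).

By the continuity assertion of Lemma 2.3, we may let $n\to\infty$ in (3.7). The result is $\|x^*-q\|^2\le\langle u-q,J(x^*-q)\rangle$ for every $q\in F(T)$, which is (1.2). If $x'\in F(T)$ is another solution, test each of the two inequalities at the other solution and add. This gives $\|x^*-x'\|^2\le0$. □

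Lemma 3.1 and Theorems 3.3 and 3.4 together prove Theorem TZ.

**Corollary 3.5** (cf. [16]). *Under the hypotheses of Theorem 3.3, if $E$ is uniformly smooth, then $\{x_n\}$ converges strongly to the solution of (1.2) in $F(T)$. If $E$ is a Hilbert space, the limit is the fixed point nearest to $u$.*

*Proof.* A uniformly smooth space is reflexive, has a uniformly Gâteaux differentiable norm, and has the fixed point property required in Theorem 3.4 (see [17]). In a Hilbert space, (1.2) gives $\|u-w\|^2\ge\|u-x^*\|^2+\|x^*-w\|^2$ for all $w\in F(T)$. □

### 3.2. Remarks on the proof

**Remark 3.6.** The comparison of $x_n$ with $y_n$, including bounds of the form (3.3) and (3.4), follows [2, 5, 16]. Chen [4] develops a related regularize-and-track view of anchored iterations. The other steps relate to earlier work as follows.

1. The construction of $R$ is Caristi's argument for inward contractions [3], written with Ekeland's principle. It replaces the existence theorem of [13], which covers the larger class of continuous weakly inward pseudocontractions.
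2. Estimate (3.5) applies Kato's inequality at the new iterate. Liu [10] used this device for a single Lipschitz strongly pseudocontractive mapping. Applied to the varying operators $B_n$, it replaces both long computations in the proof of [16, Theorem 3.1], and the nonlinear recursion lemma becomes unnecessary.
3. Finding a fixed point among the minimizers of $\varphi$ is the method of Reich [15] and Morales [11]. In Morales's proof, as presented in [9], minimality is used first. It yields only $\liminf_n\langle u-x^*,J(y_n-x^*)\rangle\le0$, and hence a convergent subsequence. Inserting (3.7) *before* taking the upper limit gives (3.8) and convergence of the whole sequence at once. We have not seen this step elsewhere.

**Remark 3.7.** Inequality (3.8) also shows that Theorem 3.4 remains true without reflexivity, all other hypotheses being kept. Given $\varepsilon\in(0,1)$, apply Lemma 2.1 to $\varphi$ on the closed set $F(T)$, and call the resulting point $q$. For $z\in C$, consider
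$$\{w\in C:\ \varphi(w)\le\varphi(z),\ \|w-q\|\le\|z-q\|\}.$$
Invariant sets of this kind are familiar from Bruck's work on retracts [1]. The set contains $z$, is bounded, closed and convex, and is mapped into itself by $R$. So it contains some $q'\in F(T)$, and
$$\varphi(z)\ge\varphi(q')\ge\varphi(q)-\varepsilon\|z-q\|.$$
Take $z=q+s(u-q)$ and let $s\downarrow0$. By (3.8) and (3.3),
$$2\varphi(q)\le\varepsilon\|u-q\|\le\varepsilon\big(M+\varphi(q)^{1/2}\big)\le\varepsilon(M+1)+\varphi(q).$$
Thus $\inf\varphi=0$, and $\{y_n\}$ is a Cauchy sequence. Its limit lies in $F(T)$ by (3.3), and the proof ends as before.

**Remark 3.8.** The preprint [14] announces that every nonempty bounded closed convex subset of a reflexive Banach space has the fixed point property for nonexpansive self-mappings. Granting that result, the fixed point hypothesis of Theorem 3.4 is automatic when $E$ is reflexive. Nothing above depends on [14].

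## 4. NUMERICAL EXAMPLE

We illustrate (3.6) with a restriction of the mapping in [16, Example 4.1].

**Example 4.1.** Let $E=\mathbb R$ and $C=[-1,1]$. Put $Tx=-3x$ for $x<0$ and $Tx=x$ for $x\ge0$. Then $T$ is $3$-Lipschitz and inward, $T(-1)\notin C$, and $F(T)=[0,1]$. It is pseudocontractive because $Ax=4\min\{x,0\}$ is nondecreasing. Take
$$u=-1,\qquad x_1=1,\qquad\alpha_n=1-\tfrac12n^{-1/2},\qquad\mu_n=\frac{n^{-3/4}}{4\alpha_n}.$$
Then $a_n=\frac14n^{-3/4}$ and $\theta_n=\frac12n^{-1/4}$, so (i)–(iv) hold.

The map $x\mapsto x-\lambda_nB_nx$ is affine on $[-1,0]$ and on $[0,1]$. Its values at $-1,0,1$ are $-1+4\lambda_n$, $-a_n$ and $1-2a_n$, all of which lie in $C$. Hence $f_n(x_n)\le\alpha_n$. Since $\{\alpha_n\}$ increases from $\alpha_1=\frac12$, it is an admissible choice in (1.1).

The path is $y_n=-1/(1+8n^{1/4})$. The first values, to three decimals, are:

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
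|---|---|---|---|---|---|---|---|
| $x_{n+1}$ | 0.500 | 0.277 | 0.137 | 0.036 | −0.041 | −0.070 | −0.071 |
| $y_n$ | −0.111 | −0.095 | −0.087 | −0.081 | −0.077 | −0.074 | −0.071 |

By (3.6), the iterates follow the path to $0$, the fixed point nearest to $u$.
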